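# A Short Proof That Matrices with the Matching Property Can Be Made Optimally Sparse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a matrix has full row rank, and that the rank of each submatrix equals the size of a maximum matching of its non-zeros. Hoffman and McCormick showed that a sparsest matrix with the same row space can then be found in polynomially many operations. We give a shorter, self-contained proof under the same assumptions. One rank inequality bounds the number of zeros that each row can acquire, and Gaussian elimination attains the bound. The same inequality, with one exchange argument, also leads to short proofs that both of the original matching algorithms are optimal, with their original running time.

## 1. Introduction

The cost of working with linear constraints $Ax=b$ depends heavily on the number of non-zeros in $A$, and row operations can change this number without changing the solutions. This leads to the Sparseness Problem (SP):

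> Given an $m\times n$ matrix $A$ of rank $m$, find a non-singular $T$ for which $TA$ has as few non-zeros as possible.

Hoffman and McCormick (1982) record Stockmeyer's proof that (SP) is NP-hard in general (see also Gottlieb and Neylon (2016)). Their main theorem is that, under a non-degeneracy assumption called the Matching Property, (SP) is solved by each of two polynomial algorithms, one parallel and one sequential. Their proof starts from a structure theorem on multipliers, whose own proof is omitted. It then passes through minimum covers, the uniqueness of the smallest minimum cut, a block triangular decomposition, and an induction comparing the two algorithms. The subject is continued in McCormick (1983) and Chang and McCormick (1992). We have not had the texts of these two works at hand, and our comparisons are with the 1982 report.

Our approach is to bound the number of zeros first, by a direct rank argument. An algorithm is then proved optimal just by counting the zeros it creates. The closest relative of this bound is in the theory of transversal matroids: minimal presentations consist of cocircuits (Bondy and Welsh (1971)), and the sizes of their sets are uniquely determined (Bondy (1972)). Marcott (2019) reaches such presentations by elimination in a matrix of indeterminates. We assume none of these results, only elementary linear algebra and the augmenting path method for bipartite matching (see, *e.g.*, Lawler (1976)).

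Section 2 proves the bound and attains it by elimination. This alone shows that (SP) is polynomially solvable under the Matching Property. Section 3 proves the theorem for the two original algorithms and bounds their running time. Section 4, which the main proof does not need, treats the number of multipliers and matrices without the Matching Property. Section 5 concludes.

## 2. Transforms and the One Row Bound

Throughout, $A$ is an $m\times n$ matrix of rank $m$ over a field, and an arithmetic operation counts as one step. We write $A_{RC}$ for the submatrix with rows $R$ and columns $C$, and $\bullet$ for all rows or all columns. The empty matrix counts as non-singular. A **transform** of $A$ is a matrix $TA$ with $T$ non-singular.

A **matching** in a matrix $X$ is a set of non-zero entries, no two in the same row or column. Let $M(X)$ be the largest size of a matching. Expanding a non-zero minor shows that $\operatorname{rank}X\le M(X)$. The assumption of Hoffman and McCormick is that equality holds throughout $A$.

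**Matching Property (MP):** $\operatorname{rank}A_{RC}=M(A_{RC})$ for every row set $R$ and column set $C$.

Put $r(C)=\operatorname{rank}A_{\bullet C}$, and note that the columns $C$ have this same rank in every transform of $A$. For each row $i$ define

$$Z_i=\{j\mid a_{ij}=0\},\qquad z_i=m-1+|Z_i|-r(Z_i).$$

**Theorem 1.** Let $A$ satisfy (MP), and let $\lambda$ be a row vector with $\lambda_i\ne0$. Then $\lambda A$ has at most $z_i$ zeros.

*Proof.* Let $Y$ be the set of columns where $\lambda A$ is zero, let $Z=Z_i$, and let $R$ be the set of rows other than $i$. On $Y$, row $i$ is a combination of the rows in $R$. So $r(Y)\le m-1$, and for each $C\subseteq Y$ the matrix $A_{RC}$ has rank $r(C)$ and thus a matching of that size. Any entry $a_{ij}\neq 0$ with $j\notin C$ extends this matching, so (MP) gives $r(C\cup\{j\})=r(C)+1$.

Starting from $C=Y\cap Z$ and adding the columns of $Y\setminus Z$ one at a time, we obtain

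$$m-1\ \ge\ r(Y)\ =\ r(Y\cap Z)+|Y\setminus Z|\ \ge\ r(Z)-|Z\setminus Y|+|Y\setminus Z|. \tag{1}$$

The right side is $r(Z)-|Z|+|Y|$, so $|Y|\le z_i$. □

We pass from one row to all rows as Hoffman and McCormick do, through a non-zero term of $\det T$.

**Theorem 2.** Let $A$ satisfy (MP). A transform of $A$ with at least $z_i$ zeros in row $i$, for every $i$, solves (SP).

*Proof.* For any non-singular $T$ there is a permutation $\pi$ with $t_{k,\pi(k)}\ne0$ for all $k$. By Theorem 1, row $k$ of $TA$ has at most $z_{\pi(k)}$ zeros. So no transform has more than $\sum_i z_i$ zeros. □

To reach the bound, it is enough to eliminate in each row while giving priority to the columns where that row is already zero. We call this the **Elimination Algorithm (EA)**:

> Set $B=A$. For $i=1,\ldots,m$, with $R$ the set of rows other than $i$:
>
> 1. Choose a column basis of $B_{RZ_i}$ and extend it to a column basis $G$ of $B_{R\bullet}$.
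> 2. Add to row $i$ the combination of the rows in $R$ that makes it zero on $G$.
>
> Output $B$.

**Theorem 3.** For any $A$ of full row rank, (EA) takes $O(m^3n)$ operations and outputs a transform with at least $z_i$ zeros in each row $i$. If $A$ satisfies (MP), it therefore solves (SP).

*Proof.* Each step is an invertible row operation, so $B$ is always a transform of $A$. Hence $|G|=m-1$, the matrix $B_{RG}$ is non-singular, and the required combination exists.

When its turn comes, row $i$ is still zero on $Z_i$, so $|G\cap Z_i|=\operatorname{rank}B_{RZ_i}=r(Z_i)$. The combination added to it vanishes on $G\cap Z_i$. These columns span the columns of $B_{RZ_i}$, so the combination vanishes on all of $Z_i$. The new row is thus zero on $G\cup Z_i$, a set of size $z_i$, and it is never changed again. Each of the $m$ eliminations takes $O(m^2n)$ operations. □

Under (MP), then, (SP) is polynomially solvable, and the least possible number of non-zeros is $mn-\sum_i z_i$.

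## 3. The Two Matching Algorithms for (SP)

Hoffman and McCormick use a matching to decide which rows to add, and so can solve smaller linear systems than (EA) does. We first recall the standard labelling behind this choice (see Dulmage and Mendelsohn (1958)).

Given an $m$-rowed matrix $B$ and a column set $Z$, find a maximum matching in $B_{\bullet Z}$. **Label** the unmatched rows and all rows reachable from them by alternating paths. Let $V$ be the set of labelled rows, and let $Q$ be the set of columns of $Z$ on which all rows of $V$ vanish. Then:

**(a)** Each row of $V$ is missed by some maximum matching.

**(b)** Each column of $Z\setminus Q$ is matched into $V$, and each row outside $V$ is matched into $Q$.

For (a), switch the matching along the alternating path. For (b), a column of $Z\setminus Q$ meets a labelled row, so it is reached by an alternating path. Since there is no augmenting path it is matched, and its mate is labelled. The unlabelled rows are all matched, and only columns of $Q$ remain for them. As $B_{VQ}=0$, (b) accounts for the whole matching:

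$$M(B_{\bullet Z})=(m-|V|)+(|Z|-|Q|). \tag{2}$$

Now let $B$ be a transform of $A$ whose row $i$ is still that of $A$. The **step for row $i$** is the following.

> Label $B_{\bullet Z_i}$. Row $i$ is zero there, so $i\in V$. Put $U=V\setminus\{i\}$.
>
> Choose columns $G$ so that $B_{UG}$ is square and non-singular.
>
> Add to row $i$ the combination of the rows in $U$ that makes it zero on $G$.

Such a $G$ exists because the rows of $B$ are independent. The new row vanishes on $G$ and on $Q$, and these sets are disjoint because $B_{UG}$ has no zero column. By (2), its number of zeros is at least

$$|V|-1+|Q|\ =\ m-1+|Z_i|-M(B_{\bullet Z_i}). \tag{3}$$

The **Sequential Algorithm (SA)** starts with $B=A$ and performs the steps for $i=1,\ldots,m$ in place, with any choices of $G$.

The **Parallel Algorithm (PA)** fixes a matching that covers all rows of $A$. It performs every step on $B=A$, taking for $G$ the columns matched to $U$, and collects the $m$ new rows. Here $A_{UG}$ is non-singular by (MP).

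Write $V_i$ and $Q_i$ for the sets obtained by labelling $A_{\bullet Z_i}$. Hoffman and McCormick observed that the sets $V_i$ are transitively closed and that (SA) preserves the zero blocks $A_{V_iQ_i}$. Both facts will follow from one exchange.

**Theorem 4.** Suppose that $B_{WC}=0$ and that the rows of $B$ outside $W$ can be matched into the columns $C$. Then the step for a row $k\in W$ labels only rows of $W$.

*Proof.* We have $C\subseteq Z_k$. Take any maximum matching in $B_{\bullet Z_k}$. Its entries in the rows $W$ avoid $C$, so they can be combined with a matching of all the other rows into $C$. The result cannot be larger, so the maximum matching already covered every row outside $W$. Now apply (a). □

**Theorem 5.** If $A$ satisfies (MP), the output of (SA) is a sparsest transform of $A$.

*Proof.* Each step is invertible, so $B$ is always a transform. Fix $i$. We claim that $B_{V_iQ_i}=0$ throughout, as it is at the start.

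By (b) and (MP), $r(Q_i)=m-|V_i|$. So, while the claim holds, the rows of $B_{\bullet Q_i}$ outside $V_i$ are independent and can be matched into $Q_i$. By Theorem 4, a step for a row of $V_i$ adds to it only rows of $V_i$. Other steps do not change these rows, and the claim follows.

Thus, when row $i$ is processed, every non-zero of $B_{\bullet Z_i}$ lies in a row outside $V_i$ or a column outside $Q_i$. By (2) for $A$, and (MP),

$$M(B_{\bullet Z_i})\ \le\ (m-|V_i|)+(|Z_i|-|Q_i|)\ =\ r(Z_i).$$

By (3), row $i$ receives at least $z_i$ zeros, and Theorem 2 applies. □

**Theorem 6.** If $A$ satisfies (MP), the output of (PA) is a sparsest transform of $A$.

*Proof.* Write the output as $TA$. By (3) and (MP), its row $i$ has at least $z_i$ zeros. By Theorem 2 it remains to show that $T$ is non-singular.

Number the columns so that the fixed matching pairs row $k$ with column $k$. By (MP), $A_{LL}$ is non-singular for every row set $L$. Row $k$ of $T$ vanishes outside $V_k$, has $t_{kk}=1$, and annihilates the columns $V_k\setminus\{k\}$ of $A$. On $V_k$ it is therefore a non-zero multiple of row $k$ of $(A_{V_kV_k})^{-1}$.

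Suppose that $Ty=0$ with $y\ne0$. Among the $i$ with $y_i\ne0$, choose one for which $V=V_i$ is smallest, and put $x=(A_{VV})^{-1}y_V$. If $k\in V$ and $y_k\ne0$, then $V_k\subseteq V$ by (b) and Theorem 4. So $V_k=V$, and $(Ty)_k=0$ says that $x_k=0$. Hence $x$ vanishes outside $L=\{k\in V\mid y_k=0\}$, and $A_{LL}x_L=y_L=0$. This gives $x=0$, contradicting $y_i\ne0$. □

It remains to count operations, which we do with Hoffman and McCormick's device of reusing a matching. Let $\nu$ be the number of non-zeros of $A$, and discard zero columns so that $\nu\ge n\ge m$. No row becomes denser, since $z_i\ge|Z_i|$. An augmenting path search therefore always costs $O(\nu)$, as does forming a new row from its multipliers.

Maintain a matching that covers all rows of $B$. It takes $m$ searches to find one. A step of (SA) destroys at most one of its entries, and one search repairs it because $B$ still has rank $m$. Restricting this matching to $Z_i$ loses at most $n-|Z_i|$ entries. So $n-|Z_i|+1$ searches suffice to find a maximum matching in $B_{\bullet Z_i}$ and its labels. Since $\sum_i(n-|Z_i|)=\nu$, all of this costs $O(\nu^2)$.

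The multipliers cost $O(m^3)$ per row. In (SA), elimination finds $G$ within the same bound if we look only among the $m$ columns of the initial matching, which are independent by (MP). We have proved the main theorem in full.

**Theorem 7.** (Hoffman and McCormick (1982)) If $A$ has full row rank and satisfies (MP), then (PA) and (SA) both solve (SP). Each can be run with $O(\nu^2)$ operations for matching and forming rows, and $O(m^4)$ operations for finding multipliers. □

## 4. Practical Remarks

Two secondary results of the 1982 report can be obtained by the same means.

The first is that, under (MP), (PA) uses as few multipliers as possible. Let $\lambda_i=1$, and suppose that the zero set $Y$ of $\lambda A$ has the largest possible size $z_i$. Equality in (1) gives $r(Y)=m-1$. Label $A_{\bullet Y}$ to obtain $V$ and $Q$. On $Q$ the rows of $V$ vanish, and the other rows are independent by (b) and (MP). So $\lambda$ vanishes outside $V$. Hence $i\in V$, and Theorem 4 gives $V_i\subseteq V$. By (a) and (MP), deleting any row $k\in V$ from $A_{\bullet Y}$ leaves independent rows, so $\lambda_k\ne0$. Every optimal $\lambda$ therefore uses all the rows of $V_i$, and (PA) uses no others.

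The second concerns matrices of full row rank that fail (MP). Here Theorem 1 can be false: for

$$A=\begin{pmatrix}1&1&1\\1&1&2\end{pmatrix}$$

we have $z_1=z_2=1$, but the difference of the rows has two zeros. One can still ask to do as well as the optimum for a matrix that has the same pattern and satisfies (MP). Hoffman and McCormick achieve this by having (SA) treat accidentally cancelled entries as non-zeros. Algorithm (EA) achieves it unchanged, because Theorem 3 gives row $i$ at least

$$z_i\ \ge\ m-1+|Z_i|-M(A_{\bullet Z_i})$$

zeros, and the right side is the value of $z_i$ for such a matrix.

## 5. Conclusion and a Further Question

The optimality of all three algorithms rests on inequality (1). The proofs of Theorems 1, 2, 3 and 5 use (MP) only for submatrices that contain all the rows. So (EA) and (SA) solve (SP) under the weaker assumption that $A$ has full row rank and $r(C)=M(A_{\bullet C})$ for every column set $C$.

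Algorithm (EA) has the shortest proof and never fills in a zero of $A$. However, it needs exact rank decisions, and our $O(m^3n)$ bound for it takes no advantage of sparsity. We do not know whether a sparse implementation of it would compete with (SA) in practice.
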